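# Undoing Small-Area Smoothing of Multiple Outcomes: Exposure Effects from Published Empirical Bayes Estimates with Known Sampling Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes in spatial health studies are often published small-area estimates, smoothed by a model that omits the exposure. We ask whether an analyst can undo the smoothing without the fitted model and without validation data. We assume that the raw survey estimates are Gaussian with known covariance and that the published values are posterior means. We give a criterion, computed from the published values, whose minimizer fits the unseen raw data at least as well as the publisher's prior does. If the publisher obtained a nondegenerate prior by maximum likelihood in a known class, spatial or otherwise, the raw data are recovered exactly. An unknown monotone graph filter is inverted consistently if it is bounded away from zero and matches the cumulative spectrum of the data. For independent, identically distributed units with bounded, nondegenerate multivariate outcomes, the prior may be completely unknown, provided it fits about as well as the true outcome distribution. A convex program then recovers all $N$ raw estimates with uniform error $N^{-1/2+o(1)}$, and the exponent is optimal. Under further regularity conditions, one Newton step gives root-$N$ inference for average treatment effects, at no first-order cost when the exposure has no effect.

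## 1 Introduction

Disease prevalence is rarely measured directly in small areas. Agencies instead fit a multilevel model to a survey and publish its predictions (Fay and Herriot, 1979; Besag et al., 1991). These predictions then become the outcomes of other studies. Zhou, Reich and Yang (2026) fill a potential-outcome tensor with such estimates to study per- and polyfluoroalkyl substances (PFAS), using graph-Laplacian eigenvectors to adjust for spatial confounding. Their estimated effects shrink as eigenvectors are added, which they attribute to the removal of confounding.

Model-based outcomes offer a second explanation. Spatial smoothing suppresses high frequencies, and spectral adjustment discards low frequencies. The adjusted analysis therefore relies on the part of the signal that has been shrunk most. This leads to our question: can the raw outcomes be reconstructed from the published table when the amount and shape of the shrinkage are unknown?

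The hazards of reusing posterior means are well documented (Louis, 1984; Gelman and Price, 1999). Corrections for predicted outcomes usually require some directly measured ones (Wang et al., 2020; Angelopoulos et al., 2023). Chen et al. (2025) study shrinkage estimates used as regressors. Spectral methods for spatial confounding treat the outcome as observed (Guan et al., 2023; Prim et al., 2025), although Bolin (2026) shows that a smoothed covariate can also produce a coefficient that varies monotonically with scale.

Two approaches come closest to our goal. Deregression in animal breeding inverts a linear predictor using its known reliabilities and variance components (Garrick et al., 2009). Pettersson et al. (2025) expand shrunken predictions by a linear or Tweedie-type correction, with calibration quantities that the map's producer learns from labeled data. Our method uses the sampling variances instead. It needs no fitted parameters or labels, and it allows nonlinear shrinkage across locations and outcomes.

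The method minimizes, over priors, the convex conjugate of the log marginal likelihood ratio. Up to a quadratic term, this is the penalty that represents a posterior mean as a penalized least squares estimate (Gribonval, 2011). Kim et al. (2024) optimize such penalties over priors when the raw data are available. A related functional appears in the theory of moment measures (Cordero-Erausquin and Klartag, 2015). Our observation is that the criterion can be minimized *without* the raw data and still controls their likelihood. Near-parametric rates of the kind known for Gaussian mixture likelihoods (Zhang, 2009; Saha and Guntuboyina, 2020) then become attainable from posterior means.

The paper contributes three results, all for Gaussian survey errors with known covariance. First, nondegenerate maximum likelihood smoothing in any known class of priors can be inverted exactly. Second, a well-fitting smoother of unknown form can be inverted approximately, both for monotone graph filters and for arbitrary bounded priors on independent units. Third, in the independent-unit setting and with regular model fits, we obtain an asymptotically normal treatment effect estimator and a valid confidence interval.

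Section 2 describes the outcome data. Section 3 gives the model and procedure, and Section 4 states the theory. Section 5 returns to the PFAS analysis, and Section 6 discusses limitations. All proofs are in the Supplement.

## 2 Outcome Data Description

Zhou et al. (2026) analyze 13 outcomes in 5,495 public water systems. The outcomes are averages of census-tract estimates from the CDC PLACES project. PLACES fits a multilevel logistic model with demographic covariates and state and county random effects to survey responses (Zhang et al., 2014). PFAS exposure is not in that model. Zhou et al. list the resulting measurement error as a limitation.

We study the standard area-level idealization of this process. Each unit has an unbiased but noisy *direct estimate*, which the agency replaces by a posterior mean. The precision of the direct estimates is known, for example from survey sample sizes after a variance-stabilizing transformation.

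## 3 A Causal Model for Published Outcomes

### 3.1 Formulation and Notation

Unit $i=1,\dots,N$ has covariates $Z_i$, spatial confounders $S_i$, an exposure $A_i\in\{1,\dots,L\}$ and potential outcomes $Y_i(\ell)\in\mathbb R^q$. Its realized outcome is $Y_i=Y_i(A_i)$. The target is
$$\theta_{\ell o}=E\{Y_{io}(\ell)-Y_{io}(L)\}.$$
We stack the outcomes, direct estimates and published values into $Y,D,\widetilde Y\in\mathbb R^{Nq}$. Of these, the analyst sees only $\widetilde Y$.

Let $V$ be the sampling covariance and put $X=V^{-1}D$. For a prior $G$ on $\mathbb R^{Nq}$, define
$$f_G(x)=\int e^{x^\top y-y^\top V^{-1}y/2}\,dG(y),\qquad \psi_G=\log f_G,\qquad \psi_G^*(y)=\sup_x\{x^\top y-\psi_G(x)\}.$$
Differentiating under the integral shows that $\nabla\psi_G(X)$ and $\nabla^2\psi_G(X)$ are the posterior mean and covariance. This is Tweedie's formula (Efron, 2011). Up to a term free of $G$, the penalized log marginal likelihood is
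$$\mathcal L(G)=\psi_G(X)-\operatorname{pen}(G).$$
The penalty is a known finite function of $G$, included to cover methods such as restricted maximum likelihood. It is zero except in Theorem 1. A prior is *nondegenerate* if it is not concentrated on an affine hyperplane.

### 3.2 Assumptions

**Assumption 1 (Gaussian Survey Error).** *Given $V$ and all covariates, confounders, exposures and potential outcomes, $D\sim N(Y,V)$. The matrix $V$ is known and positive definite.*

**Assumption 2 (Bayes Publication).** *The published table is $\widetilde Y=\nabla\psi_{G_0}(X)$ for an undisclosed prior $G_0$ in a known class $\mathcal G$. The choice of $G_0$ may depend on $D$.*

The class may contain regression terms, spatial random effects and dependence among outcomes. It may also be much larger than the class the agency used.

**Assumption 3 (Causal Assumptions).** *There is no interference, $A_i$ is independent of the potential outcomes given $(Z_i,S_i)$, and $\pi_\ell(Z_i,S_i)=P(A_i=\ell\mid Z_i,S_i)$ is bounded away from zero.*

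Assumption 3 is that of Zhou et al. (2026). These three assumptions do not identify the effect. Suppose that $V=I$, that $A_i=\pm1$ is randomized, and that $Y_i\mid A_i\sim N(\beta A_i,\tau^2)$. A centered Gaussian prior gives $\widetilde Y=\rho D$ for some $\rho\in(0,1)$, and the data determine only $\rho\beta$ and $\rho^2(1+\tau^2)$. Each recovery result below therefore also requires the agency's prior to fit its own data.

### 3.3 A Three-Step Estimating Procedure

#### Step 1: Estimating the agency's prior

Compute
$$\widehat G\in\arg\min_{G\in\mathcal G}\ \{\psi_G^*(\widetilde Y)+\operatorname{pen}(G)\},\tag{1}$$
choosing a nondegenerate minimizer if there is one.

Suppose that the prior makes units independent with a common law and that $V$ has diagonal blocks $V_i$. We then write $G$ for the common law and use $f_G,\psi_G,\psi_G^*$ for the single-unit functions, suppressing their dependence on $V_i$. The criterion becomes $\sum_i\psi_G^*(\widetilde Y_i)$. It is convex in $G$ because $-\log f_G(x)$ is.

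#### Step 2: Reconstructing the direct estimates

Solve $\nabla\psi_{\widehat G}(\widehat X)=\widetilde Y$ and set $\widehat D=V\widehat X$.

For example, take $q=1$, $V=I$ and priors $N(\mu,\tau^2)$. Let $\bar y$ and $s^2>0$ be the empirical mean and variance of the published values. The two steps solve $\rho^2/(1-\rho)=s^2$ and return $\widehat D_i=\bar y+(\widetilde Y_i-\bar y)/\rho$.

#### Step 3: Correction and effect estimation

For the nonparametric class of Section 4.2, we take one Newton step for (1) that ignores the nonnegativity of the prior. Define polynomials $h_\alpha$ by
$$e^{x^\top y-y^\top V_i^{-1}y/2}=\sum_\alpha h_\alpha(x)\,y^\alpha/\sqrt{\alpha!}.$$
Let $h$ collect those with $1\le|\alpha|\le m$, where $m=\lceil\log N/\sqrt{\log\log N}\rceil$. Let $\widehat b_i$ and $\widehat B_i$ be the value and Jacobian of $h/f_{\widehat G}$ at $\widehat X_i$, and let $\widehat C_i=\nabla^2\psi_{\widehat G}(\widehat X_i)$. Set
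$$\widehat K=\frac1N\sum_i\big(\widehat b_i\widehat b_i^\top+\widehat B_i\widehat C_i^{-1}\widehat B_i^\top\big),\qquad \check X_i=\widehat X_i-\widehat C_i^{-1}\widehat B_i^\top\widehat K^{-1}\frac1N\sum_j\widehat b_j,\tag{2}$$
and $\check D_i=V_i\check X_i$. For other classes, set $\check D=\widehat D$.

Let $\widehat{\mathcal Y}_{i\ell o}$ be fitted potential outcomes, for instance from tensor completion. Let $\widehat w_i$ estimate
$$w_i=\frac{1(A_i=\ell)}{\pi_\ell(Z_i,S_i)}-\frac{1(A_i=L)}{\pi_L(Z_i,S_i)}.$$
The augmented inverse probability weighting estimator is
$$\widehat\theta_{\ell o}=\frac1N\sum_i\big\{\widehat{\mathcal Y}_{i\ell o}-\widehat{\mathcal Y}_{iLo}+\widehat w_i(\check D_{io}-\widehat{\mathcal Y}_{iA_io})\big\}.\tag{3}$$

## 4 Theoretical Properties

### 4.1 Spatial Priors

The first theorem is deterministic and does not require the agency's model to be correct. Define
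$$\Gamma(G)=\psi_G(X)+\psi_G^*(\widetilde Y)-X^\top\widetilde Y.$$
This gap measures how far $G$ is from mapping the raw data to the published table.

**Theorem 1 (Exact Recovery).** *Let $V$ be known and positive definite, and let Assumption 2 hold.*

*(a) Every minimizer of (1) satisfies*
$$0\le\Gamma(\widehat G)\le\mathcal L(\widehat G)-\mathcal L(G_0).\tag{4}$$

*(b) Suppose that $G_0$ maximizes $\mathcal L$ over $\mathcal G$. Then $G_0$ minimizes (1). For every minimizer $\widehat G$, the solutions in Step 2 are exactly $X+\mathcal S^\perp$, where $\mathcal S$ is spanned by differences of support points of $\widehat G$. In particular, if $G_0$ is nondegenerate, then $\widehat D=D$.*

Part (a) says that $\widehat G$ fits the raw data at least as well as the agency's prior, although it was chosen without them. When $\widehat D=D$, any analysis that is valid for the direct estimates can be run from the published table.

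Next suppose that the form of the spatial model is unknown. Take $q=1$ and $V=I$, and let $\Phi=(\phi_1,\dots,\phi_N)$ be an orthonormal Laplacian eigenbasis ordered by frequency. The prior $N\{0,\Phi\operatorname{diag}(\tau_j^2)\Phi^\top\}$ multiplies $d_j=\phi_j^\top D$ by $\rho_j=\tau_j^2/(1+\tau_j^2)$. For a fixed $\underline\rho>0$, let $\mathcal G$ contain all such priors with
$$1>\rho_1\ge\dots\ge\rho_N\ge\underline\rho.$$
Step 1 is then a generalized isotonic regression (Barlow and Brunk, 1972).

**Theorem 2 (Unknown Graph Filter).** *Let Assumption 2 hold for this class, and let $\nu_j=1+\tau_j^2$ be the variance that the agency's model assigns to $d_j$. Then*
$$\|\widehat D-D\|^2\le\frac2{\underline\rho}\max_{k\le N}\Big|\sum_{j\le k}(d_j^2-\nu_j)\Big|.$$
*If also $\nu_j=Ed_j^2\le c$ and $\operatorname{Var}(\sum_{j\le k}d_j^2)\le cN$ for a constant $c$ and all $j,k$, then $\|\widehat D-D\|^2/N=O_p(N^{-1/3})$.*

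The bound is a cumulative periodogram statistic for the agency's model. The better that model passes this diagnostic, the tighter the guarantee.

### 4.2 Nonparametric Priors

We now allow arbitrary nonlinear shrinkage across outcomes.

**Assumption 4 (Independent Units).** *Units are independent and identically distributed, and $q$ is fixed. Each $V_i$ has eigenvalues in $[\lambda^{-1},\lambda]$ and is independent of the unit's covariates, confounders, exposure and potential outcomes. The law $G_*$ of $Y_i$ is nondegenerate and supported on $\{\|y\|\le M\}$. The class $\mathcal G$ consists of all laws on this ball.*

**Assumption 5 (Adequate Prior).** *The deficit $\Delta=\max\{0,\mathcal L(G_*)-\mathcal L(G_0)\}$ is $O_p(1)$.*

We have $\Delta=0$ if the agency uses $G_*$, or if it maximizes the likelihood over any subclass containing $G_*$. The analyst need not know that subclass.

**Theorem 3 (Reconstruction Error Bound).** *Under Assumptions 1, 2, 4 and 5, for every $\epsilon>0$,*
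$$\max_i\|\widehat D_i-D_i\|=O_p(N^{-1/2+\epsilon}),\qquad \frac1N\sum_i\|\widehat D_i-D_i\|=O_p\Big\{\frac{(\log N)^{q/2}}{\sqrt N}\Big\}.$$
*Conversely, let $M\ge\sqrt q$. For every $N$ and every reconstruction method, there is a model satisfying these assumptions, with $G_0=G_*$, in which the mean error is at least $(8N)^{-1/2}$ with probability at least $1/4$.*

No smoothness of $G_*$ is needed, and the power of $N$ does not depend on the number of outcomes.

### 4.3 Average Treatment Effect

The reconstruction errors are dependent and need not cancel in (3). We now identify their contribution. Write $\mathbb P_N$ for a sample average.

**Assumption 6 (Regular Fits).**

*(i) There is a fixed, finite and possibly empty vector of functions $s(X_i,V_i)$, with $Es=0$ and $Ess^\top=I$, such that*
$$f_{G_0}/f_{G_*}-1=(\mathbb P_Ns)^\top s+o_p(N^{-1/2})\quad\text{in }L^2.$$

*(ii) The weights $\widehat w_i$ are uniformly bounded, and $\mathbb P_N|\widehat w-w|=O_p(N^{-\eta})$ for some $\eta>0$.*

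*(iii) With $D$ in place of $\check D$ and the same fitted values and weights, (3) equals $\theta_{\ell o}+\mathbb P_N\varphi+o_p(N^{-1/2})$, where $E\varphi=0$ and $0<E\varphi^2<\infty$. Its centered summands converge to $\varphi$ in empirical mean square.*

Part (i) holds with $s$ empty when $G_0=G_*$. It is also the usual expansion for maximum likelihood in a correct regular parametric model, with $s$ the standardized score. The analyst need not know $s$. Part (iii) says that the causal analysis would be valid with unsmoothed outcomes. This is the usual conclusion of rate double robustness (Chernozhukov et al., 2018), and we take it as given.

Let $C_i=\nabla^2\psi_{G_*}(X_i)$ and $W_i=w_iV_ie_o$, where $e_o$ is the $o$th coordinate vector. Let $v_m$ minimize
$$E\{u^2+(W-\nabla u)^\top C^{-1}(W-\nabla u)\}\tag{5}$$
over linear combinations $u$ of the entries of $h/f_{G_*}$. Its estimate at unit $i$ is
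$$\widehat v_i=\widehat b_i^\top\widehat K^{-1}\frac1N\sum_j\widehat B_j\widehat C_j^{-1}\widehat w_jV_je_o.$$
Let $\widehat\varphi_i$ be the centered summands of (3).

**Theorem 4 (Root-$N$ Inference).** *Under Assumptions 1–6, $v_m$ converges in $L^2$ to a mean-zero function $v$, and*
$$\widehat\theta_{\ell o}-\theta_{\ell o}=\mathbb P_N(\varphi-v+\Pi v)+o_p(N^{-1/2}),$$
*where $\Pi$ is the projection onto the span of $s$. The interval*
$$\widehat\theta_{\ell o}\pm z_{\alpha/2}\,\frac{(\mathbb P_N\widehat\varphi^2)^{1/2}+(\mathbb P_N\widehat v^2)^{1/2}}{\sqrt N}\tag{6}$$
*has asymptotic coverage at least $1-\alpha$. With $\bar w_i=E(w_i\mid D_i,V_i)$,*
$$Ev^2\le\tfrac14E\{\bar w_i^2\,(V_iC_i^{-1}V_i)_{oo}\}.\tag{7}$$
*If $Y_i(\ell)$ and $Y_i(L)$ have the same distribution, then $v=0$.*

When the exposure has no effect, the estimator and interval therefore agree to first order with those based on the raw data. This holds even when the exposure is confounded.

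## 5 Implications for the PFAS Analysis

Return to the graph setting of Theorem 2, with one exposure coded as $\pm1$. Let $\widehat\beta_k(T)$ be the coefficient of $A$ when a vector $T$ is regressed on $A,\phi_1,\dots,\phi_k$. Put $a_j=\phi_j^\top A$.

**Proposition 1 (Attenuation without Confounding).**

*(a) Suppose that $E(D\mid A)=\beta A$ and that the $\rho_j$ are fixed and nonincreasing. Whenever the denominator is positive,*
$$E\{\widehat\beta_k(\widetilde Y)\mid A\}=\beta\,\frac{\sum_{j>k}\rho_ja_j^2}{\sum_{j>k}a_j^2},$$
*and the absolute value of this mean is nonincreasing in $k$.*

*(b) Suppose further that the $A_i$ are independent fair signs, $D\mid A,S\sim N(\beta A+S,I)$, and $S\sim N\{0,\Phi\operatorname{diag}(\sigma_j^2)\Phi^\top\}$ is independent of $A$, with $\sigma_j^2$ bounded and nonincreasing. Let the agency use the correct variances $\tau_j^2=\beta^2+\sigma_j^2$, and let $\underline\rho\le\beta^2/(1+\beta^2)$. Then $\widehat\beta_k(\widehat D)\to\beta$ in probability along any sequence $k\le N/2$.*

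In the setting of (b), suppose that $\sigma_j=0$ for $j>k$. The adjusted estimate from the published values then has mean $\beta^3/(1+\beta^2)$. A small effect is roughly cubed, although the exposure is randomized and the agency's covariance model is correct.

Attenuation under added eigenvectors is thus not by itself evidence of confounding. The proposition does not show which explanation applies to the PFAS data.

Theorem 1 also describes the resolution of the reconstruction. Consider a Gaussian analogue of PLACES, with diagonal $V$, county effects of positive variance and no tract effects. Then $\mathcal S$ is spanned by the county indicators, and the procedure recovers the precision-weighted county totals of $D$. Within a county, the published differences are functions of the covariates alone.

## 6 Discussion

A smoother that has been fitted to its input can be learned from its output. With known Gaussian sampling variances, inequality (4) turns this into exact recovery for nondegenerate maximum likelihood fits, and into near-parametric recovery for well-fitting nonparametric priors on independent units. It also shows that withholding the fitted prior need not protect confidential direct estimates.

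The results have several limitations. PLACES reports logistic-model predictions on the probability scale, so our model only approximates it, and we have not reanalyzed the PFAS data. When recovery is inexact, root-$N$ inference is proved only for independent units, and we do not claim that the rate in Theorem 2 is optimal. Theorems 3 and 4 are asymptotic with $q$ fixed. The basis in (2) grows quickly with $q$, and we have not studied its finite-sample behavior. Extensions to unknown sampling variances and to inference under an unknown spatial smoother remain open.

## SUPPLEMENTARY MATERIAL

### Supplement A: Proofs for Spatial Priors

**Proof of Theorem 1.** By the definition of the conjugate, $\Gamma(G)\ge0$. Since $\psi_G$ is convex and differentiable, equality holds exactly when $\nabla\psi_G(X)=\widetilde Y$. In particular, $\Gamma(G_0)=0$. The criterion in (1) equals
$$X^\top\widetilde Y-\mathcal L(G)+\Gamma(G),$$
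and the first term does not involve $G$. Comparing $\widehat G$ with $G_0$ proves (a).

If $G_0$ maximizes $\mathcal L$, it minimizes both remaining terms, and hence the criterion. For any minimizer, (4) gives $\Gamma(\widehat G)=0$, so $X$ solves the equation in Step 2.

Every posterior under $\widehat G$ has the same support as $\widehat G$. Thus $\nabla^2\psi_{\widehat G}$ is positive semidefinite with null space $\mathcal S^\perp$ at every point. It follows that
$$\nabla\psi_{\widehat G}(X+u)-\nabla\psi_{\widehat G}(X)=\int_0^1\nabla^2\psi_{\widehat G}(X+tu)\,u\,dt$$
vanishes exactly when $u\in\mathcal S^\perp$. If $G_0$ is nondegenerate, Step 1 selects a nondegenerate minimizer, for which $\mathcal S^\perp=\{0\}$. ∎

**Proof of Theorem 2.** Put $y_j=\phi_j^\top\widetilde Y$. Gaussian integration gives
$$2\psi_G(D)=\sum_j\{\rho_jd_j^2+\log(1-\rho_j)\},\qquad 2\psi_G^*(\widetilde Y)=\sum_j\{y_j^2/\rho_j-\log(1-\rho_j)\}.$$
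The criterion diverges as $\rho_1\to1$, so a minimizer $\widehat\rho$ exists. Step 2 returns $\widehat d_j=y_j/\widehat\rho_j$, and
$$2\Gamma(\widehat G)=\sum_j\widehat\rho_j(\widehat d_j-d_j)^2\ge\underline\rho\,\|\widehat D-D\|^2.$$
Let $\rho_j^0$ be the agency's factors, so that $\nu_j=1/(1-\rho_j^0)$. From $\log t\le t-1$,
$$2\{\mathcal L(\widehat G)-\mathcal L(G_0)\}\le\sum_j(\widehat\rho_j-\rho_j^0)(d_j^2-\nu_j).$$
Write $R_k=\sum_{j\le k}(d_j^2-\nu_j)$. For any nonincreasing $\rho$ in $[0,1]$, summation by parts with $\rho_{N+1}=0$ gives
$$\Big|\sum_j\rho_j(d_j^2-\nu_j)\Big|=\Big|\sum_k(\rho_k-\rho_{k+1})R_k\Big|\le\max_k|R_k|.$$
Applying this to $\widehat\rho$ and $\rho^0$ and using (4) proves the first claim.

For the second, take a grid from $0$ to $N$ with $O(N^{1/3})$ points and spacing at most $\lceil N^{2/3}\rceil$. The expected sum of $R_k^2$ over the grid is $O(N^{4/3})$, so the maximum of $|R_k|$ on the grid is $O_p(N^{2/3})$. Each increment of $R_k$ is at least $-c$. Hence, between grid points $k_1\le k\le k_2$,
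$$R_{k_1}-c(k-k_1)\le R_k\le R_{k_2}+c(k_2-k).$$
Thus $\max_k|R_k|=O_p(N^{2/3})$. ∎

**Proof of Proposition 1.** We have $\widehat\beta_k(T)=\sum_{j>k}a_j\phi_j^\top T/\sum_{j>k}a_j^2$, which gives the formula in (a). Increasing $k$ removes the largest $\rho_j$ from a weighted average, which cannot increase it.

In (b), $Ed_j^2=1+\beta^2+\sigma_j^2=\nu_j$. Each $\sum_{j\le k}d_j^2$ is a quadratic form in $2N$ independent signs and standard normals, with bounded operator norm. Its variance is therefore $O(N)$, and Theorem 2 applies.

Similarly, $\sum_{j>N/2}a_j^2$ has mean at least $N/2$ and variance $O(N)$, so it exceeds $N/4$ with probability tending to one. On that event,
$$|\widehat\beta_k(\widehat D)-\widehat\beta_k(D)|\le2\|\widehat D-D\|/\sqrt N=o_p(1),$$
and $\widehat\beta_k(D)$ has conditional mean $\beta$ and conditional variance $O(1/N)$ given $A$. ∎

### Supplement B: Proof of Theorem 3

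Write $T_N=\widetilde O(t_N)$ if $\|T_N\|=O_p(N^\epsilon t_N)$ for every $\epsilon>0$. Bounds involving a unit index are uniform over units. Let $c>0$ denote constants that may change from line to line.

Put $f=f_{G_*}$, $\psi=\log f$ and $b=h/f$, and let $B$ be the Jacobian of $b$. The length $J$ of $b$ is $O\{(\log N)^q\}$. Given $V_i$, the statistic $X_i$ has density $f$ with respect to $\gamma=N(0,V_i^{-1})$. Hence $Eb=E\int h\,d\gamma=0$. Let $F=Ebb^\top$.

Let $\mathcal R$ be the set of $(x,V_i)$ with $\|V_i^{1/2}x\|\le3\sqrt{\log N}$. With probability tending to one, it contains the unit ball around every $X_i$.

For $G\in\mathcal G$, the following bounds hold:
$$e^{-M\|x\|-\lambda M^2/2}\le f_G(x)\le e^{M\|x\|},\qquad \nabla^2\psi_G(x)\succeq e^{-2M\|x\|-\lambda M^2/2}\operatorname{Cov}(G).\tag{8}$$
The second holds because the displayed factor is a lower bound on the posterior density with respect to $G$. The first three derivatives of $\psi_G$ are posterior cumulants, so they are uniformly bounded.

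Finally, let $\delta(G)$ have entries $\int y^\alpha\,d(G-G_*)/\sqrt{\alpha!}$ for $1\le|\alpha|\le m$, and define $r_G$ by
$$f_G/f=1+\delta(G)^\top b+r_G.\tag{9}$$

**Lemma 1.**

*(a) On $\mathcal R$, the function $b$, its first two derivatives and $C^{-1}$ are bounded by $N^{o(1)}$.*

*(b) Uniformly in $G$, the remainder $r_G$ and its first two derivatives are smaller on $\mathcal R$ than any fixed power of $1/N$. The same holds for $Er_G^2$.*

*(c) Every fixed moment of $\|b\|$, $\|B\|$ and $\|C^{-1}\|$ is at most $N^{o(1)}$, and $\|F^{-1}\|\le N^{o(1)}$.*

**Proof.** Let $H^{(k)}$ be the vector of orthonormal Hermite polynomials of degree $k$ on $\mathbb R^q$. We use two standard facts (Janson, 1997). Mehler's formula states that, for $0<t<1$,
$$\sum_kt^k\|H^{(k)}(z)\|^2=(1-t^2)^{-q/2}e^{t\|z\|^2/(1+t)}.$$
Gaussian hypercontractivity states that $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for $p\ge2$ and polynomials $g$ of degree at most $k$. These norms are taken under $\gamma$ below.

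The vector $(y^\alpha/\sqrt{\alpha!})_{|\alpha|=k}$ represents $y^{\otimes k}/\sqrt{k!}$ in an orthonormal basis of symmetric tensors. Its norm is therefore at most $M^k/\sqrt{k!}$. The same representation shows that the degree-$k$ block of $(h_\alpha)$ is
$$h^{(k)}(x)=T_kH^{(k)}(V_i^{1/2}x),$$
where $T_k$ is the $k$th symmetric power of $V_i^{-1/2}$. The singular values of $T_k$ lie in $[\lambda^{-k/2},\lambda^{k/2}]$. Mehler's formula now gives
$$\|h^{(k)}\|^2\le c(\lambda/t)^kN^{9t}\quad\text{on }\mathcal R,\qquad 0<t\le1/2.\tag{10}$$
The generating function also gives $\partial_jh_\alpha=\sqrt{\alpha_j}\,h_{\alpha-e_j}$.

Since $m=o(\log N)$ and $t$ is arbitrary, (8) and (10) prove (a).

For (b), take $t=1/2$. The terms of $f_G-f$ of degree above $m$, and their first two derivatives, are bounded on $\mathcal R$ by
$$cN^{9/4}\sum_{k>m}k(M\sqrt{2\lambda})^k/\sqrt{k!}.$$
This is smaller than any power of $1/N$, because $m\log m/\log N\to\infty$. Division by $f$ costs a factor $N^{o(1)}$. By hypercontractivity, the same tail has $L^4(\gamma)$ norm at most $2\sum_{k>m}(M\sqrt{3\lambda})^k/\sqrt{k!}$. The Cauchy–Schwarz inequality and (8) then bound $Er_G^2$.

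The moment bounds in (c) follow from hypercontractivity, (8) and Hölder's inequality. For a unit vector $u$, the polynomial $g=u^\top h$ satisfies $\|g\|_2^2\ge\lambda^{-m}$ and
$$\|g\|_2^4\le\int\frac{g^2}f\,d\gamma\int g^2f\,d\gamma\le3^m\|g\|_2^2\,\|f\|_2\int\frac{g^2}f\,d\gamma.$$
Averaging over $V_i$ gives $u^\top Fu\ge c(3\lambda)^{-m}=N^{-o(1)}$. ∎

By part (c) and Chebyshev's inequality,
$$(\mathbb P_N-E)g=\widetilde O(N^{-1/2})\quad\text{for }g=b,\ bb^\top,\ BC^{-1}B^\top.\tag{11}$$
The same holds for $g=BC^{-1}W$ when $W$ is bounded.

**Lemma 2.** *Let $\mathcal G_N=\{G\in\mathcal G:\mathcal L(G)\ge\mathcal L(G_*)-\Delta\}$. Uniformly over $\mathcal G_N$,*
$$\delta(G)=\widetilde O(N^{-1/2}),\qquad \mathcal L(G)-\mathcal L(G_*)=O_p(J).$$

**Proof.** With probability tending to one, all observations lie in $\mathcal R$ and $\mathbb P_Nbb^\top\succeq F/2$. Work on this event.

Suppose first that $\|\delta\|\le N^{-1/4}$. Then $|\delta^\top b|\le1/4$ on $\mathcal R$ for large $N$. Use (9), Lemma 1(b) and the inequality $\log(1+t)\le t-t^2/4$ for $|t|\le1/2$ to obtain
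$$\mathcal L(G)-\mathcal L(G_*)\le N\delta^\top\mathbb P_Nb-N\delta^\top F\delta/8+1.$$
Since $\delta^\top\mathbb P_Nb\le\delta^\top F\delta/16+4(\mathbb P_Nb)^\top F^{-1}\mathbb P_Nb$, it follows that
$$\mathcal L(G)-\mathcal L(G_*)+N\delta^\top F\delta/16\le4N(\mathbb P_Nb)^\top F^{-1}\mathbb P_Nb+1.$$
The right side has expectation $4J+1$. Together with Lemma 1(c) and $\Delta=O_p(1)$, this proves both claims for members of $\mathcal G_N$ with $\|\delta\|\le N^{-1/4}$.

In particular, with probability tending to one, no member has $\|\delta\|=N^{-1/4}$. The set $\mathcal G_N$ is convex and contains $G_*$, because $\mathcal L$ is concave. Since $\delta$ is affine in $G$, no member has larger $\|\delta\|$ either. ∎

**Upper bounds.** The criterion (1) is weakly lower semicontinuous on the weakly compact set $\mathcal G$ and is finite at $G_0$. Hence $\widehat G$ exists. By (4), both $G_0$ and $\widehat G$ belong to $\mathcal G_N$. For either prior, (9) and the two lemmas give
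$$\psi_G=\psi+\delta(G)^\top b+\widetilde O(N^{-1})\tag{12}$$
on $\mathcal R$. The expansion also holds for the first two derivatives.

The vector $\delta$ contains the first and second moments, so $\operatorname{Cov}(\widehat G)\to\operatorname{Cov}(G_*)$ in probability. By (8), with probability tending to one, the function $x\mapsto\psi_{\widehat G}(x)-x^\top\widetilde Y_i$ is strictly convex. On the unit ball around $X_i$, its Hessian is at least $ce^{-2M\|X_i\|}I\succeq N^{-o(1)}I$. By (12), its gradient at $X_i$ is
$$\nabla\psi_{\widehat G}(X_i)-\nabla\psi_{G_0}(X_i)=\widetilde O(N^{-1/2}).$$
The function is thus larger on the boundary of that ball than at its center, with probability tending to one. Its unique minimizer $\widehat X_i$ lies inside, and strong convexity gives $\widehat X_i-X_i=\widetilde O(N^{-1/2})$. This proves the uniform bound.

Strong convexity, (4) and Lemma 2 also give
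$$c\sum_ie^{-2M\|X_i\|}\|\widehat X_i-X_i\|^2\le\Gamma(\widehat G)\le\mathcal L(\widehat G)-\mathcal L(G_*)+\Delta=O_p(J).$$
Since $\mathbb P_Ne^{2M\|X\|}=O_p(1)$, the Cauchy–Schwarz inequality bounds the mean error by $O_p(\sqrt{J/N})$.

**Lower bound.** We use Le Cam's two-point method. Take $V_i=I$, with exposures, covariates and confounders independent of the outcomes. Under $G_t$, the outcome coordinates are independent signs. The first equals $+1$ with probability $e^t/(2\cosh t)$, and the others are fair.

If $G_0=G_*=G_t$, then $U_i=\operatorname{artanh}\widetilde Y_{i1}=D_{i1}+t$. This variable has density
$$p_t(u)=(2\pi e)^{-1/2}e^{-(u-t)^2/2}\cosh u/\cosh t.$$
The other observed variables carry no information about $t$, and
$$\operatorname{KL}(p_0\|p_t)=t^2/2+\log\cosh t\le t^2.$$
By Pinsker's inequality, the samples under $t=0$ and $t=(2N)^{-1/2}$ are within total variation distance $1/2$. Any estimator of $t$ therefore errs by at least $(8N)^{-1/2}$, with probability at least $1/4$, under one of these two values.

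A reconstruction $D'$ gives the estimator $N^{-1}\sum_i(U_i-D'_{i1})$. Its error is at most $N^{-1}\sum_i\|D'_i-D_i\|$, which proves the claim. ∎

### Supplement C: Proof of Theorem 4

**Expansion of the Newton step.** Write $\widehat\delta=\delta(\widehat G)$ and $\delta_0=\delta(G_0)$, and let $b_i$ and $B_i$ denote values at $X_i$. Put $K=F+E(BC^{-1}B^\top)$. Since $K\succeq F$, we have $\|K^{-1}\|\le N^{o(1)}$.

Expand the equation $\nabla\psi_{\widehat G}(\widehat X_i)=\nabla\psi_{G_0}(X_i)$ using (12), Theorem 3 and the bounded third derivatives. This gives
$$\widehat X_i-X_i=-C_i^{-1}B_i^\top(\widehat\delta-\delta_0)+\widetilde O(N^{-1}).\tag{13}$$
By (9), $h/f_{\widehat G}=b/(1+\widehat\delta^\top b+r_{\widehat G})$. Lemma 1 therefore gives
$$\widehat b_i=b_i-b_ib_i^\top\widehat\delta+B_i(\widehat X_i-X_i)+\widetilde O(N^{-1}).$$
Substituting (13), averaging and applying (11) yields
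$$\mathbb P_N\widehat b=\mathbb P_Nb-F\delta_0-K(\widehat\delta-\delta_0)+\widetilde O(N^{-1}).\tag{14}$$

The same expansions show that $\widehat b_i-b_i$, $\widehat B_i-B_i$ and $\widehat C_i^{-1}-C_i^{-1}$ are $\widetilde O(N^{-1/2})$. By (11), so are $\widehat K-K$ and $\widehat K^{-1}-K^{-1}$. When (13) and (14) are inserted into (2), the terms in $\widehat\delta-\delta_0$ cancel, leaving
$$\check X_i-X_i=-C_i^{-1}B_i^\top K^{-1}(\mathbb P_Nb-F\delta_0)+\widetilde O(N^{-1}).\tag{15}$$
In particular, $\check X_i-X_i=\widetilde O(N^{-1/2})$.

**The function $v$.** Consider the Hilbert space of pairs consisting of a random scalar $u$ and a random vector $g$, with squared norm $Eu^2+|g|_C^2$, where $|g|_C^2=E(g^\top C^{-1}g)$. It contains $(0,W)$, by positivity and (8).

By (5), $(v_m,\nabla v_m)$ is the projection of $(0,W)$ onto a subspace that increases with $m$. Such projections converge, so $v_m\to v$ in $L^2$. Also $Ev=0$, because $Eb=0$. The normal equations give $v_m=a^\top K^{-1}b$, where $a=E(BC^{-1}W)$.

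Put $\bar W_i=\bar w_iV_ie_o$. Orthogonality of the projection gives
$$Ev_m^2=E(\bar W^\top C^{-1}\nabla v_m)-|\nabla v_m|_C^2\le|\bar W|_C|\nabla v_m|_C-|\nabla v_m|_C^2\le|\bar W|_C^2/4.$$
Letting $m\to\infty$ proves (7).

Let $\xi_i=D_i-Y_i$. For bounded $g$, Assumptions 1, 3 and 4 give
$$E\{w_ig(D_i,V_i)\}=Eg\{Y_i(\ell)+\xi_i,V_i\}-Eg\{Y_i(L)+\xi_i,V_i\}.$$
If the two potential outcomes have the same law, this vanishes for every $g$. Then $\bar w=0$, and (7) gives $v=0$.

**Expansion of the estimator.** The estimator (3) differs from its raw-data version by $N^{-1}\sum_i\widehat w_i(\check D_{io}-D_{io})$. By Assumption 6(ii), replacing $\widehat w_i$ with $w_i$ changes this by $\widetilde O(N^{-1/2-\eta})=o_p(N^{-1/2})$. By (15) and (11),
$$\frac1N\sum_iW_i^\top(\check X_i-X_i)=-\mathbb P_Nv_m+E(v_mb^\top)\delta_0+\widetilde O(N^{-1}).$$

Now integrate over a new unit, holding $G_0$ fixed. Equation (9), Lemma 1(b) and Assumption 6(i) show that
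$$E(v_mb^\top)\delta_0=E(v_ms^\top)\,\mathbb P_Ns+o_p(N^{-1/2})=\mathbb P_N\Pi v_m+o_p(N^{-1/2}).$$
The function $(I-\Pi)(v_m-v)$ is deterministic, has mean zero and has variance tending to zero. Its sample average is therefore $o_p(N^{-1/2})$. Assumption 6(iii) completes the stated expansion, and asymptotic normality follows from the central limit theorem.

**Coverage.** The bounds following (14), together with (11) and Assumption 6(ii), give
$$\widehat v_i-v_m(X_i)=\widetilde O(N^{-\min(\eta,1/2)}).$$
Since $v_m\to v$ in $L^2$, we obtain $\mathbb P_N\widehat v^2\to Ev^2$ in probability. Bounded weights, (15) and Assumption 6(iii) give $\mathbb P_N\widehat\varphi^2\to E\varphi^2$.

The limiting standard deviation is $\{E(\varphi-v+\Pi v)^2\}^{1/2}$. Because $I-\Pi$ is a projection, this is at most $(E\varphi^2)^{1/2}+(Ev^2)^{1/2}$. Hence (6) has asymptotic coverage at least $1-\alpha$. ∎
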